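# A Short Proof of the Nakabe–Sato Theorem on Controllability Scores for Infinite-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centrality measure defined by optimization is unambiguous only if the optimizer is unique. Nakabe and Sato defined the Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) of an exponentially stable system on a Hilbert space through the $n$ largest eigenvalues of its Gramian. They proved that both scores exist and are unique for feasible problems with finitely many inputs whose Gramians commute and have their ranges in one $n$-dimensional subspace. We give a short, self-contained proof that uses only the fundamental theorem of calculus, the extreme value theorem, and a scalar midpoint inequality. It rests on a formula that recovers each input weight from the Gramian without using the generator. We also show that commutativity can be dropped, whereas uniqueness can fail if the subspace has dimension $n+1$.

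## 1. Introduction

### 1.1. Background

Controllability scores rank the nodes of a linear system by dividing a unit budget of input weight among them so that the system becomes as easy to control as possible. Sato and Terasaki [9] introduced VCS and AECS in finite dimensions. For stable systems they proved uniqueness by computing the Hessians of the objectives and showing, through the Lyapunov equation, that different weights give different Gramians. Sato and Kawamura [8] obtained uniqueness for every system matrix at almost every finite horizon.

Nakabe and Sato [5] carried the scores over to Hilbert spaces. Their main result, [5, Theorem 3.17], gives existence and uniqueness under feasibility, finiteness, commutativity, and rank assumptions. Existence comes from compactness in $\ell^1$, eigenvalue perturbation, and a study of sublevel sets. Uniqueness follows the route of [9], but the generator may now be unbounded. The Lyapunov equation is therefore available only on the domain of its adjoint, and a density argument is needed to reach the nodes.

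Inoue and Sato [3] recently studied a different infinite-dimensional formulation, with a finite horizon and finitely many prescribed outputs. Their convexity analysis also uses Hessians, and the ability of the Gramian to distinguish weights enters as a hypothesis. We know of no other proof of [5, Theorem 3.17].

### 1.2. Contribution

We prove [5, Theorem 3.17] in full as Theorem 3.7. The whole argument consists of Lemma 3.6 and the two paragraphs that prove the theorem. The lemma evaluates the Gramian along an orbit of the adjoint semigroup. The result is the tail integral of a continuous scalar function whose initial value is an input weight, so the Gramian determines the weights. The rest concerns a finite sum of scalar convex functions and treats VCS and AECS together.

We add three statements that the main proof does not need.

- Feasibility and summable bounds on the weights imply existence. This is [5, Theorem 3.9], for which we also give a short proof (Theorem 3.3).
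- The main theorem remains true without commutativity, provided the rank assumption is kept (Theorem 3.9).
- The rank assumption cannot be relaxed from $n$ to $n+1$ (Example 4.2).

The plan of combining strict convexity with injectivity of the Gramian map is due to [9]. A midpoint comparison of optimal Gramians appears in [7], and the standard extension of the objectives by $+\infty$ is used in [3]. The identity behind Lemma 3.6 is the classical integrated form of the Lyapunov equation. The closest use of it that we know is in the proof of [8, Theorem 1], where integrals of squared entries of a matrix exponential are differentiated at time zero. What we add is the choice of test vectors that removes all questions of domain, and the resulting elementary proof.

### 1.3. Outline

Section 2 fixes notation and describes the Gramian. Section 3 states the optimization problems and proves the main theorem and its extension. Section 4 contains two examples, and Section 5 concludes. Appendix A proves the general existence theorem.

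## 2. Preliminaries

### 2.1. Notation

We fix a separable real Hilbert space $\mathcal H$ and an orthonormal basis $\{e_i\}_{i\in\mathbb N}$, whose elements are the nodes. The operator $A$ generates a strongly continuous semigroup $S(t)=\exp(tA)$ on $\mathcal H$. Throughout the paper this semigroup is exponentially stable: for some $M,\omega>0$,
$$
\|S(t)\|\le Me^{-\omega t}\qquad(t\ge0).
$$
For a compact positive semidefinite operator $W$, we write $\mu_1(W)\ge\mu_2(W)\ge\cdots$ for its positive eigenvalues with multiplicity, followed by zeros if its rank is finite. The set of weights is
$$
\Delta=\Big\{p=\{p_i\}_{i\in\mathbb N}\ \Big|\ p_i\ge0,\ \sum_i p_i=1\Big\}.
$$

### 2.2. Controllability Gramian

For $p\in\Delta$, define $B$ by $Be_i=\sqrt{p_i}\,e_i$. The system $\dot x=Ax+Bu$ has the controllability Gramian
$$
W(p)=\int_0^\infty S(t)BB^*S(t)^*\,\mathrm dt .
$$
Equivalently, $W(p)$ is the bounded self-adjoint operator with quadratic form
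$$
\langle W(p)z,z\rangle=\int_0^\infty\sum_i p_i\,\langle S(t)e_i,z\rangle^2\,\mathrm dt\qquad(z\in\mathcal H). \tag{2.1}
$$
By Parseval's identity,
$$
\operatorname{tr}W(p)=\int_0^\infty\sum_i p_i\|S(t)e_i\|^2\,\mathrm dt\le c:=\frac{M^2}{2\omega}.
$$
A positive semidefinite operator of finite trace is compact, and its norm is at most its trace [6, Section VI.6]. In particular, the numbers $\mu_k(W(p))$ are defined.

Let $W_i$ be the Gramian obtained by placing all weight on node $i$. Termwise integration in (2.1) gives
$$
W(p)=\sum_i p_iW_i,\qquad \|W_i\|\le c. \tag{2.2}
$$

## 3. Controllability scores for infinite-dimensional systems

### 3.1. Optimization problems for VCS and AECS

Fix $n\in\mathbb N$ and let $X=\{p\in\Delta\mid\mu_n(W(p))>0\}$. In [5], VCS and AECS are the admissible weights in $X$ that minimize, respectively,
$$
f(p)=-\log\prod_{k=1}^n\mu_k(W(p)),\qquad g(p)=\sum_{k=1}^n\frac1{\mu_k(W(p))}.
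$$
Both objectives have the form
$$
h(p)=\sum_{k=1}^n\varphi\big(\mu_k(W(p))\big),\qquad \varphi(s)=-\log s\quad\text{or}\quad\varphi(s)=1/s .
$$
We set $\varphi(0)=+\infty$. Then $h$ is defined on all of $\Delta$ and is finite exactly on $X$. In both cases, $\varphi:[0,\infty)\to(-\infty,+\infty]$ is continuous, and it is strictly convex on $(0,\infty)$.

Admissibility is described by upper bounds $a_i\ge0$. Put
$$
\Delta_a=\{p\in\Delta\mid p_i\le a_i\text{ for all }i\},\qquad I=\{i\mid a_i>0\}.
$$
The two scoring problems are
$$
\boxed{\ \text{minimize}\quad h(p)\qquad\text{subject to}\quad p\in\Delta_a\cap X,\ } \tag{3.1}
$$
with $h=f$ or $h=g$. If the only restriction is that $p$ vanish outside a given set, we take $a$ to be the indicator of that set.

### 3.2. Existence of VCS and AECS

The following are Assumptions 3.6 and 3.7 of [5].

**Assumption 3.1.** The bounds satisfy $\sum_i a_i<\infty$.

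**Assumption 3.2.** The set $\Delta_a\cap X$ is nonempty.

**Theorem 3.3** ([5, Theorem 3.9])**.** *Under Assumptions 3.1 and 3.2, Problem (3.1) has an optimal solution, both for $h=f$ and for $h=g$.*

The proof is in Appendix A. The next subsection does not depend on it.

### 3.3. Uniqueness of VCS and AECS

The main theorem has two further hypotheses.

**Assumption 3.4.** The set $I$ is finite.

**Assumption 3.5.** There are orthonormal vectors $z_1,\dots,z_n$ and numbers $\lambda_k^{(i)}\ge0$ such that
$$
W_iz=\sum_{k=1}^n\lambda_k^{(i)}\langle z,z_k\rangle z_k\qquad(i\in I,\ z\in\mathcal H).
$$

Assumption 3.4 is [5, Assumption 3.11], and it implies Assumption 3.1. The remaining hypotheses of [5, Theorem 3.17] are that the $W_i$ commute [5, Assumption 3.13] and that those with $i\in I$ vanish on the orthogonal complement of $n$ orthonormal common eigenvectors [5, Assumption 3.16]. Assumption 3.5 is the latter condition written out. Thus the hypotheses of [5, Theorem 3.17] include ours.

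We first show that the Gramian determines the weights. This needs none of the numbered assumptions.

**Lemma 3.6.** *For every $p\in\Delta$ and $j\in\mathbb N$,*
$$
p_j=-\frac{\mathrm d}{\mathrm d\tau}\bigg|_{\tau=0+}\big\langle W(p)S(\tau)^*e_j,\ S(\tau)^*e_j\big\rangle .
$$
*In particular, $p\mapsto W(p)$ is injective on $\Delta$.*

*Proof.* Take $z=S(\tau)^*e_j$ in (2.1). Since $\langle S(t)e_i,z\rangle=\langle S(t+\tau)e_i,e_j\rangle$, we obtain
$$
\langle W(p)z,z\rangle=\int_\tau^\infty\rho(t)\,\mathrm dt,\qquad \rho(t):=\sum_i p_i\langle S(t)e_i,e_j\rangle^2 .
$$
The $i$th term of $\rho$ is continuous and bounded by $M^2p_i$, so $\rho$ is continuous. Hence the right derivative of the integral at $\tau=0$ is $-\rho(0)=-p_j$. ∎

**Theorem 3.7** ([5, Theorem 3.17])**.** *Under Assumptions 3.2, 3.4, and 3.5, Problem (3.1) has exactly one optimal solution, both for $h=f$ and for $h=g$.*

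*Proof.* For $p\in\Delta_a$, put $\lambda_k(p)=\sum_{i\in I}p_i\lambda_k^{(i)}\ge0$. By (2.2), $W(p)$ multiplies $z_k$ by $\lambda_k(p)$ and vanishes on $\{z_1,\dots,z_n\}^\perp$. Its $n$ largest eigenvalues are therefore the $\lambda_k(p)$ in some order, and
$$
h(p)=\sum_{k=1}^n\varphi(\lambda_k(p)).
$$
This is a continuous map from the compact convex set $\Delta_a\subset\mathbb R^I$ to $(-\infty,+\infty]$, and it is finite somewhere by Assumption 3.2. It thus attains a finite minimum. Its minimizers lie in $X$, so they are exactly the optimal solutions of (3.1).

Suppose that $p\ne q$ are both minimizers. All $\lambda_k(p)$ and $\lambda_k(q)$ are then positive. Lemma 3.6 gives $W(p)\ne W(q)$, so $\lambda_k(p)\ne\lambda_k(q)$ for some $k$. By strict convexity of $\varphi$,
$$
h\Big(\frac{p+q}2\Big)=\sum_{k=1}^n\varphi\Big(\frac{\lambda_k(p)+\lambda_k(q)}2\Big)<\frac{h(p)+h(q)}2=\min_{\Delta_a}h,
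$$
a contradiction. ∎

### 3.4. VCS and AECS for noncommuting Gramians

The uniqueness argument compares only two Gramians, and two positive definite forms can always be diagonalized together by a congruence. This textbook device [1, Section 3.1.5] makes common eigenvectors unnecessary. We can therefore weaken Assumption 3.5 as follows.

**Assumption 3.8.** There is an $n$-dimensional subspace $V\subset\mathcal H$ such that every $W_i$ with $i\in I$ vanishes on $V^\perp$.

**Theorem 3.9.** *Under Assumptions 3.1, 3.2, and 3.8, Problem (3.1) has exactly one optimal solution, both for $h=f$ and for $h=g$.*

*Proof.* Theorem 3.3 gives existence. Suppose that $p\ne q$ are both optimal. The self-adjoint operators $W(p)$ and $W(q)$ vanish on $V^\perp$, so they map $V$ into itself. Their restrictions $P$ and $Q$ to $V$ are positive definite because $p,q\in X$, and they are distinct by Lemma 3.6.

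Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $C=P^{-1/2}QP^{-1/2}$. The corresponding eigenvalues $d_1,\dots,d_n$ are positive and not all equal to $1$. For $\theta\in[0,1]$, put $p_\theta=(1-\theta)p+\theta q$. The operator
$$
W(p_\theta)|_V=P^{1/2}\big((1-\theta)\mathrm{Id}+\theta C\big)P^{1/2}
$$
is positive definite, so $p_\theta$ is feasible. Taking its determinant and the trace of its inverse gives
$$
f(p_\theta)=f(p)-\sum_{k=1}^n\log(1-\theta+\theta d_k),\qquad
g(p_\theta)=\sum_{k=1}^n\frac{\langle P^{-1}u_k,u_k\rangle}{1-\theta+\theta d_k}.
$$
The numerators are positive and some $d_k\ne1$, so both functions are strictly convex in $\theta$. Hence $h(p_{1/2})<h(p)=h(q)$, a contradiction. ∎

Assumption 3.8 already forces $|I|\le n$. Indeed, if $i\in I$ and $z\perp V$, then $\int_0^\infty\langle S(t)e_i,z\rangle^2\,\mathrm dt=0$. Continuity at $t=0$ gives $\langle e_i,z\rangle=0$, so $e_i\in V$. The gain in Theorem 3.9 is thus the removal of commutativity.

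### 3.5. Remark

The table compares the proof of Theorem 3.7 with the original one.

| Step | Proof in [5] | Proof of Theorem 3.7 |
|---|---|---|
| Existence | General existence theorem: diagonal argument in $\ell^1$, dominated convergence, eigenvalue perturbation, closed sublevel sets | Extreme value theorem in $\mathbb R^I$ |
| Convexity of the feasible set | Max–min principle | No separate step |
| Strict convexity | Two Hessians and their kernels | One scalar midpoint inequality |
| The Gramian determines the weights | Lyapunov equation on $\operatorname{dom}(A^*)$ [2, Theorem 6.5.3], closedness of $A$, density of $\operatorname{dom}(A^*)$, passage to the limit | Fundamental theorem of calculus |

The last row is where the unbounded generator matters. The node $e_j$ need not belong to $\operatorname{dom}(A^*)$, so it cannot in general be inserted into the Lyapunov equation, and the orbit $S(\tau)^*e_j$ need not be differentiable. The scalar function in Lemma 3.6 is differentiable regardless.

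The proof in [5] is also written for $I=\{1,\dots,n\}$, whereas ours uses no relation between $|I|$ and $n$.

## 4. Examples

In both examples, $a$ is the indicator of $I$. The first shows that Theorem 3.9 covers more systems than Theorem 3.7.

**Example 4.1.** Let $n=2$ and $I=\{1,2\}$. On $V=\operatorname{span}\{e_1,e_2\}$, let $A$ be the matrix $\left(\begin{smallmatrix}-1&0\\1&-1\end{smallmatrix}\right)$ from [9, Section III-A], and let $A=-\mathrm{Id}$ on $V^\perp$. Then $S(t)e_1=e^{-t}(e_1+te_2)$ and $S(t)e_2=e^{-t}e_2$. Both Gramians vanish on $V^\perp$, and
$$
W_1|_V=\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
W_2|_V=\frac12\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$
These matrices do not commute, so Assumption 3.5 fails. The first is positive definite, so the problem is feasible. By Theorem 3.9, VCS and AECS exist and are unique.

The second example shows that the dimension $n$ in Assumptions 3.5 and 3.8 cannot be increased.

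**Example 4.2.** Let $n$ be arbitrary, $A=-\frac12\mathrm{Id}$, and $I=\{1,\dots,n+1\}$. Then $W_i$ is the orthogonal projection onto $\operatorname{span}\{e_i\}$, and $W(p)e_i=p_ie_i$. The problem is feasible, all the $W_i$ commute, and those with $i\in I$ have their ranges in one subspace of dimension $n+1$.

The $n$ largest weights have sum at most $1$. Since $\varphi$ is strictly convex and strictly decreasing, Jensen's inequality gives $h(p)\ge n\varphi(1/n)$, with equality exactly when $n$ of the weights equal $1/n$. Each of the two problems therefore has $n+1$ optimal solutions.

## 5. Concluding remarks

For an exponentially stable semigroup with orthonormal nodes, each input weight can be read from the Gramian by one scalar differentiation. With this formula, the theorem of Nakabe and Sato reduces to the extreme value theorem and the strict convexity of $-\log s$ and $1/s$.

Nakabe and Sato ask whether uniqueness survives under weaker hypotheses [5, Section 5]. Theorem 3.9 shows that commutativity can be removed when the rank assumption is kept, and Example 4.2 shows that the rank assumption cannot simply be deleted. We do not determine which systems with Gramians of rank greater than $n$ have unique scores.

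## Appendix A. Proof of Theorem 3.3

The box $K=\prod_i[0,a_i]$ is compact in the product topology. On $K$, the series $\sum_ip_i$ and $\sum_ip_iW_i$ have continuous terms, bounded in norm by $a_i$ and $ca_i$ respectively. By Assumption 3.1 they converge uniformly, so their sums are continuous. The first series shows that $\Delta_a$ is closed in $K$, hence compact. The second shows that $p\mapsto W(p)$ is continuous on $\Delta_a$ in operator norm.

For a compact positive semidefinite operator $W$, the max–min principle [4, Chapter 28] states that
$$
\mu_k(W)=\max_{\dim U=k}\ \min_{z\in U,\ \|z\|=1}\langle Wz,z\rangle .
$$
Replacing $W$ by another such operator $W'$ changes each $\langle Wz,z\rangle$ by at most $\|W-W'\|$. Hence $|\mu_k(W)-\mu_k(W')|\le\|W-W'\|$, a bound also used in [5].

It follows that $h:\Delta_a\to(-\infty,+\infty]$ is continuous on a compact set. By Assumption 3.2 it attains a finite minimum, and any minimizer lies in $X$ and solves (3.1). ∎
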